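# Size Bounds for Conjunctive Queries with Functional Dependencies: Tight for Four Atoms, Undecidable for Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant and Valiant placed the worst-case size exponent of a conjunctive query with arbitrary functional dependencies between two bounds: the color number, and a linear program built from the Shannon inequalities. Neither is tight in general. We determine exactly how many atoms it takes for each to fail. We assume that the atoms name distinct relations and that the dependencies hold on the input relations. Arities, dependencies and projections are otherwise unrestricted.

With at most three atoms, the color number is the true exponent. With four atoms it need not be, but the linear program gives the worst-case size up to an absolute constant factor, for any bounds on the individual relation sizes. The exponent then takes one of eleven values and can be computed in polynomial time. With five atoms the linear program can fail, and it is undecidable whether it does, even without projections. This last result is a reduction from Yashfe's theorem on almost entropic matroids.

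## 1 Introduction

We study how large the result of a conjunctive query can be when its input relations satisfy arbitrary functional dependencies. Valiant and Valiant [11] gave a lower and an upper bound on this size, and asked for an explicit characterization. We give one for queries with at most four atoms, and show that for five atoms it is undecidable whether their upper bound is attained.

The quantity of interest is the *size exponent* $\rho(Q)$: the least $c$ such that inputs of at most $N$ tuples per relation yield at most $N^c$ answers. For joins without dependencies, Atserias, Grohe and Marx [3] showed that it is the fractional edge cover number. Gottlob, Lee and Valiant [8] handled projections and simple dependencies by means of the *color number* $C(Q)$. For general dependencies,
$$C(Q)\le \rho(Q)\le s(Q),$$
where $s(Q)$ is the value of a linear program over entropies introduced in [11]. That paper showed, using secret sharing, that the first inequality can be strict.

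Gogacz and Toruńczyk [7] later proved that $\rho(Q)$ is obtained by optimizing over true entropy functions. Abo Khamis, Ngo and Suciu [2] showed that the linear program is not tight, using the Zhang–Yeung inequality [14] in a query with seven atoms and unequal size bounds. The known tight cases restrict the dependencies, for instance to those with a normal lattice [1], or to acyclic ones in the absence of projections [10]. Mengel and Romashchenko [9] showed that acyclicity does not suffice once projections are allowed. On the information theoretic side, Yashfe [12] proved that limits of entropy functions cannot be recognized algorithmically. Further undecidability results for entropy cones, which we do not use, appear in [15, 16].

We leave the dependencies unrestricted and instead count the atoms. Our results are as follows, for queries whose atoms name distinct relations.

| Atoms | Is $C(Q)=\rho(Q)$? | Is $s(Q)=\rho(Q)$? | Deciding $\rho(Q)\ge\theta$ |
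|---|---|---|---|
| at most 3 | always | always | polynomial time |
| 4 | not always | always | polynomial time |
| 5 or more | not always | not always | undecidable |

The middle row may be surprising. Non-Shannon inequalities already exist for four random variables, and a four-atom query may have any number of variables, related by arbitrary dependencies within each atom. Nevertheless, worst-case instances can always be assembled from twenty fixed *patterns*, each with at most eight tuples. Fifteen of the patterns are ordinary colors. With a fifth atom, a query can test whether an arbitrary matroid is a limit of entropy functions.

Several ingredients come from earlier work. Databases built from vector spaces appear in [7], and our square pattern is the familiar instance $x+y=z$ (see [1]). The patterns, and the path used in Section 5, were suggested by the Gelfand–Ponomarev classification of quadruples of subspaces [6], although no proof relies on it. Forcing a matroid through dependencies and tight size constraints follows the matroidal networks of [5].

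Section 2 contains the definitions and the earlier results that we need. Section 3 proves the tight bound for four atoms, and Section 4 locates the point at which the color number fails. Section 5 gives the algorithm for four atoms and the undecidability theorem for five.

## 2 Preliminaries

### 2.1 Database Terminology

A *conjunctive query* with $m$ atoms is a rule
$$Q=R_0(u_0)\leftarrow R_1(u_1)\wedge\dots\wedge R_m(u_m),$$
in which the $R_i$ are distinct and every variable of $u_0$ occurs in the body. We treat each $u_i$ as a set of variables. A *functional dependency* $X\to y$ *lies in* an atom $u_i$, $i\ge1$, containing $X\cup\{y\}$. It requires that tuples of $R_i$ that agree on $X$ also agree on $y$. We allow $X$ and the $u_i$ to be empty. The dependencies are part of the query, and all databases are assumed to satisfy them.

Let $\mathrm{rmax}(Q,D)$ be the size of the largest input relation. Then $\rho(Q)$ is the infimum of all $c\ge0$ such that $|Q(D)|\le \mathrm{rmax}(Q,D)^c$ for every $D$.

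A set of variables is *closed* if, for every dependency $X\to y$, it contains $y$ whenever it contains $X$. We write $\mathrm{cl}(A)$ for the least closed superset of $A$. A set $I\subseteq[m]$ of atoms *spans* if $u_0\subseteq \mathrm{cl}(\bigcup_{i\in I}u_i)$.

### 2.2 Entropy and Polymatroids

A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write unions by juxtaposition, and put
$$h(A|B)=h(AB)-h(B),\qquad I(A;B)=h(A)-h(A|B).$$
We say that $h$ *respects* $Q$ if $h(y|X)=0$ for every dependency $X\to y$. In that case $h(\mathrm{cl}(A))=h(A)$, and $h(\cdot|Z)$ is again a polymatroid respecting $Q$. Shearer's inequality holds for all polymatroids: if every element of $Y$ lies in at least two of the sets $A_j$, then $2h(Y)\le\sum_j h(A_j)$.

The joint entropies of finitely valued random variables form a polymatroid. A limit of such functions is *almost entropic*. These limits form a closed convex cone [13]. The cone is closed under conditioning, since a conditional entropy function is an average of entropy functions. A matroid is almost entropic if its rank function is. Logarithms are to base 2.

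**Theorem (Yashfe [12], matroid form of Theorem 1).** *No algorithm decides whether a given finite matroid is almost entropic.*

### 2.3 The Color Number and the Linear Program

A *valid coloring* gives each variable a set of colors so that, for each dependency $X\to y$, every color of $y$ occurs in $X$. The color number $C(Q)$ is the largest ratio, over valid colorings, of the number of colors in $u_0$ to the maximum number of colors in a body atom. We read $0/0$ as $0$.

For $b\in\mathbb R_{\ge0}^m$, let $s(Q,b)$ be the maximum of $h(u_0)$ over polymatroids that respect $Q$ and have $h(u_i)\le b_i$ for all $i\ge1$. Let $s(Q)=s(Q,(1,\dots,1))$.

**Theorem (Proposition 6.3 of [8] and Theorem 3.1 of [11]).** $C(Q)\le\rho(Q)\le s(Q)$.

More generally, if $|R_i|\le 2^{b_i}$ for all $i$, then $|Q(D)|\le 2^{s(Q,b)}$. To see this, choose one satisfying assignment for each answer, and take the entropy function of a uniformly random chosen assignment.

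## 3 Size Bounds for Four Atoms

In this section $m=4$. A query with fewer atoms is padded with empty atoms whose size bound is one. We begin by replacing sets of colors with subspaces.

**Definition 3.1.** A *labeling* in a vector space $V$ over $\mathbb F_2$ gives each variable $x$ a subspace $\phi(x)\subseteq V$, so that $\phi(y)\subseteq\phi(X)$ for every dependency $X\to y$. Here $\phi(X)=\sum_{x\in X}\phi(x)$.

A labeling yields a database. For each linear functional on $V$, form the row whose $x$-entry is its restriction to $\phi(x)$, and let $R_i$ be the projection of this table onto $u_i$. The dependencies hold, and
$$|R_i|=2^{\dim\phi(u_i)},\qquad |Q(D)|\ge2^{\dim\phi(u_0)}.$$
These dimensions add under direct sums of labelings.

**Definition 3.2.** A *pattern* is one of the following twenty systems $(V;U_1,\dots,U_4)$.

- The *color* $S$, for $\emptyset\ne S\subseteq[4]$. Here $V=\mathbb F_2$, with $U_i=V$ for $i\in S$ and $U_i=0$ otherwise.
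- The *square at* $i$. Here $V=U_i=\mathbb F_2^2$, and the other three subspaces are its three lines.
- The *tetrahedron*. Here $V=\mathbb F_2^3$, and the $U_i$ are the planes $x=0$, $y=0$, $z=0$ and $x+y+z=0$. Any three of them meet in $0$.

A pattern is *available* if some labeling in $V$ has $\phi(u_0)=V$ and $\phi(u_i)\subseteq U_i$ for all $i\ge1$.

**Fact 3.3.** *The color $S$ is available if and only if $[4]\setminus S$ does not span.*

This holds because an assignment of subspaces of $\mathbb F_2$ is a labeling exactly when the variables labeled $0$ form a closed set.

Each row of the next table gives weights for the four atoms, and a condition under which they *apply*. Where an atom $i$ is mentioned, it may be any of the four, and its weight is listed first.

| Row | Weights $w$ | Condition |
|---|---|---|
| 1 | indicator vector of $I$ | $I$ spans |
| 2 | $(1,\frac12,\frac12,\frac12)$ | every triple containing $i$ spans |
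| 3 | $(\frac12,\frac12,\frac12,\frac12)$ | every triple spans |
| 4 | $(\frac14,\frac12,\frac12,\frac12)$ | every pair avoiding $i$ spans |
| 5 | $(\frac23,\frac13,\frac13,\frac13)$ | every triple, and every pair containing $i$, spans |
| 6 | $(\frac25,\frac25,\frac25,\frac25)$ | every pair spans |
| 7 | $(0,\frac12,\frac12,\frac12)$ | every pair avoiding $i$ spans, and the square at $i$ is unavailable |
| 8 | $(\frac13,\frac13,\frac13,\frac13)$ | every pair spans, and all squares and the tetrahedron are unavailable |

**Theorem 3.4.** *Let $Q$ have four atoms, an arbitrary head and arbitrary functional dependencies. Let $N_1,\dots,N_4\ge1$, put $b_i=\log N_i$, and let $\beta$ be the minimum of $\sum_i w_ib_i$ over the weights that apply to $Q$. Then $s(Q,b)=\beta$. Moreover, some database with $|R_i|\le N_i$ for all $i$ has*
$$|Q(D)|\ge 2^{\beta}/512 .$$
*In particular,*
$$\rho(Q)=s(Q)\in\left\{0,\ 1,\ \tfrac43,\ \tfrac32,\ \tfrac85,\ \tfrac53,\ \tfrac74,\ 2,\ \tfrac52,\ 3,\ 4\right\}.$$

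We first show that each row is an upper bound, and then that the available patterns attain the best of these bounds.

### 3.1 The Upper Bounds

Let $X_{ij}=u_i\cap u_j$, and let $v_i=\bigcup_{j\ne i}X_{ij}$ be the set of variables that atom $i$ shares with other body atoms. Below, $i,j,k,l$ denote the four atoms in some order.

**Lemma 3.5.**

(a) *If the triple avoiding $i$ spans, then $u_0\cap u_i\subseteq\mathrm{cl}(v_i)$.*

(b) *If every triple spans and $I$ spans, then $u_0\subseteq\mathrm{cl}(\bigcup_{i\in I}v_i)$.*

*Proof.* Since each dependency lies in an atom, closedness can be checked one atom at a time.

For (a), the set $\mathrm{cl}(v_i)\cup u_j\cup u_k\cup u_l$ contains three atoms and meets $u_i$ in $u_i\cap\mathrm{cl}(v_i)$. It is therefore closed, and so contains $u_0$.

For (b), let $Z=\mathrm{cl}(\bigcup_{i\in I}v_i)$. The set $Z\cup\bigcup_{i\in I}u_i$ is closed for the same reason, so it contains $u_0$. By (a), $u_0\cap u_i\subseteq Z$ for each $i\in I$. ∎

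**Proposition 3.6.** *If $w$ applies to $Q$ and $h$ respects $Q$, then $h(u_0)\le\sum_i w_ih(u_i)$.*

*Proof.* **Rows 1–5.** Row 1 is subadditivity. For row 2, put $Y=X_{jk}\cup X_{jl}\cup X_{kl}$. Lemma 3.5(a) gives $u_0\subseteq \mathrm{cl}(u_i\cup Y)$, so
$$h(u_0)\le h(u_i)+h(Y).\tag{1}$$
Now apply Shearer's inequality to $Y$. For row 3, apply it to $\bigcup_i v_i$, whose closure contains $u_0$.

In rows 4, 5 and 6 every triple spans. Hence, whenever $\{j,k\}$ spans, Lemma 3.5(b) and submodularity give
$$h(u_0)\le h(v_j)+h(v_k)-h(X_{jk}).\tag{2}$$
For row 4, add (1) to the three instances of (2) that avoid $i$, and use subadditivity on $Y$. For row 5, add the three instances that contain $i$, and use $h(v_i)\le\sum_{j\ne i}h(X_{ij})$.

**Row 6.** Put $H=\sum_k h(v_k)$ and $H'=\sum_{k<l}h(X_{kl})$. The six instances of (2) give $6h(u_0)\le 3H-H'$. We will prove
$$h(u_0)\le 4H'-2H.\tag{3}$$
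Together these give $25h(u_0)\le 10H$, as required.

The idea is to view the derivation of the head from $u_i\cup u_j$ as a conversation between atoms $k$ and $l$, and to run all six conversations together. We maintain sets $Z_{kl}=Z_{lk}\subseteq X_{kl}$, initially empty, and define
$$C_{kl}=u_k\cap\mathrm{cl}(X_{ki}\cup X_{kj}\cup Z_{kl}),\qquad M_k=C_{ki}\cap C_{kj}\cap C_{kl}.$$
A *step* chooses an ordered pair $(k,l)$ and a variable $z\in (X_{kl}\cap C_{kl})\setminus Z_{kl}$, and adds $z$ to $Z_{kl}$. We take steps until none is possible. Consider the potential
$$\Phi=h\Big(\bigcup_k M_k\Big)+\sum_k\Big[\sum_{l\ne k}h(C_{kl})-2h(v_k)-h(M_k)\Big].$$
Each bracket is nonnegative. This follows from two applications of submodularity, since $C_{ki}\cup C_{kj}$ and $(C_{ki}\cap C_{kj})\cup C_{kl}$ both contain $v_k$. Initially $h(C_{kl})\le h(X_{ki})+h(X_{kj})$, and so $\Phi\le4H'-2H$.

We claim that a step does not increase $\Phi$. The variable $z$ already belongs to $M_k$, because $X_{kl}\subseteq C_{ki}\cap C_{kj}$. Only $C_{lk}$ and $M_l$ can change, and the new set $M_l'$ contains $M_l\cup\{z\}$. The term $h(C_{lk})$ grows by $h(z|C_{lk})\le h(z|M_l)$. The first term of $\Phi$ grows by at most $h(M_l'|M_lz)$, since the old union contains $M_l\cup\{z\}$. These two bounds add up to $h(M_l')-h(M_l)$, which is exactly what the term $-h(M_l)$ loses.

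When the process stops, $C_{lk}\cap u_k\subseteq Z_{kl}\subseteq C_{kl}$ for all $k\neq l$. Thus the set $u_i\cup u_j\cup C_{kl}\cup C_{lk}$ meets $u_k$ in $C_{kl}$ and meets $u_l$ in $C_{lk}$, so it is closed. As $\{i,j\}$ spans, this set contains $u_0$. Hence $u_0\cap u_k\subseteq C_{kl}$ for every $l\ne k$, that is, $u_0\cap u_k\subseteq M_k$. Therefore $h(u_0)\le\Phi$, which proves (3).

**Rows 7 and 8.** For a closed set $Z$, write
$$F_j=\mathrm{cl}(u_j\cup Z),\qquad \Psi(Z)=\sum_j w_jh(u_j|Z)-h(u_0|Z).$$
Start with $Z=\mathrm{cl}(\emptyset)$. While some $x\notin Z$ has $\sum_{j:\,x\in F_j}w_j\ge1$, replace $Z$ by $\mathrm{cl}(Z\cup\{x\})$. This lowers $h(u_j|Z)$ by exactly $h(x|Z)$ when $x\in F_j$, and never raises it. It lowers $h(u_0|Z)$ by at most $h(x|Z)$. So $\Psi$ does not increase, and it suffices to prove $\Psi(Z)\ge0$ for the final $Z$. Let $g=h(\cdot|Z)$.

In row 7, the final sets $F_j,F_k,F_l$ meet pairwise in $Z$. Using the square at $i$, label $Z$ by $0$, each $F_j\setminus Z$ with $j\neq i$ by the line $U_j$, and every other variable by $V$. This is a labeling: if $\phi(X)$ is $0$ or $U_j$, then $X$ lies in the closed set $Z$ or $F_j$, respectively. Since the square is unavailable, $\phi(u_0)\ne V$, so $u_0\subseteq F_j$ for some $j\ne i$. Then $g(u_0)\le g(u_j)$. Also $g(u_0)\le g(u_k)+g(u_l)$, as $\{k,l\}$ spans. Adding these proves row 7.

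In row 8, each $x\notin Z$ lies in one or two of the final sets $F_j$. Using the tetrahedron, label $Z$ by $0$ and every other $x$ by $\bigcap_{j:\,x\in F_j}U_j$. Consider a dependency $X\to y$ in $u_k$. Either $\phi(X)=U_k$, or $X\subseteq Z$, or $\phi(X)=U_k\cap U_l$ and $X\subseteq F_k\cap F_l$ for some $l$. In each case $\phi(y)\subseteq\phi(X)$. Since the tetrahedron is unavailable, $\phi(u_0)\ne V$. There are two cases.

If $\phi(u_0)=U_k$ for some $k$, then $u_0\subseteq F_k$. We add $g(u_0)\le g(u_k)$ to the inequality $2g(u_0)\le\sum_{j\ne k}g(u_j)$ supplied by row 7.

Otherwise the nonzero labels in $u_0$ are lines, and no two distinct ones lie in a common $U_k$. Hence $u_0\subseteq(F_i\cap F_j)\cup(F_k\cap F_l)$ for some ordering of the atoms. Since every pair spans, submodularity gives
$$g(u_i)+g(u_j)+g(u_k)+g(u_l)\ \ge\ 2g(u_0)+g(F_i\cap F_j)+g(F_k\cap F_l)\ \ge\ 3g(u_0).\qquad∎$$

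### 3.2 Matching Instances

We use linear programming duality. The following lemma handles the boundary of the dual polyhedron. We write $a(S)=\sum_{j\in S}a_j$.

**Lemma 3.7.** *Let $a_j,t_j\ge0$ for $j\in[3]$, and let $t$ be real. Suppose that*

(i) *$t\le\sum_{j\notin S}t_j$ for every $S\subseteq[3]$ with $a(S)<1$, and*

(ii) *$2t\le t_1+t_2+t_3$ if every $a_j<1$ and $a([3])<2$.*

*Then $t\le\sum_j a_jt_j$.*

*Proof.* Assume $a_1\ge a_2\ge a_3$. If $a_2\ge1$, use (i) with $S=\{j:a_j<1\}$. If $a_1\ge1>a_2$, then $t-t_1\le\min(t_2,t_3)$, and $t-t_1\le0$ when $a_2+a_3<1$. Either way $t-t_1\le a_2t_2+a_3t_3$.

Now let $a_1<1$, so that $t\le t_j+t_k$ for all $j\ne k$. If $a([3])\ge2$, then $a$ dominates a convex combination of $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$, and we are done. Otherwise (ii) applies, and it settles the case $a_3\ge\frac12$. For $a_3<\frac12$, four cases remain.

- If $a_2+a_3\ge1$, use $a\ge a_3(1,1,1)+(1-2a_3)(1,1,0)$.
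- If $a_2+a_3<1\le a_1+a_3$, use $t\le t_1$ and $a\ge a_3(1,1,1)+(1-2a_3)(1,0,0)$.
- If $a_1+a_3<1\le a_1+a_2$, use $t\le\min(t_1,t_2)$.
- If $a_1+a_2<1$, then $t\le\min_j t_j$, and either $a([3])\ge1$ or $t\le0$. ∎

*Proof of Theorem 3.4.* Consider the linear program with a variable $x_P\ge0$ for each available pattern $P$:
$$\text{maximize }\sum_P x_P\dim V^P\quad\text{subject to }\sum_P x_P\dim U_i^P\le b_i\quad(i\in[4]).\tag{4}$$
Let $\lambda$ be its value. Each labeling gives a polymatroid $\dim\phi(\cdot)$ respecting $Q$. Together with Proposition 3.6, this gives $\lambda\le s(Q,b)\le\beta$.

A basic optimal solution of (4) uses at most four patterns. Rounding it down loses at most $3+2+2+2=9$. The corresponding direct sum of labelings is then a database within the size bounds, with at least $2^{\lambda-9}$ answers. It remains to show that $\lambda\ge\beta$.

By duality, $\lambda=w\cdot b$ for a vertex $w\ge0$ of the dual polyhedron. Put $\tau=2-w([4])$. The constraints of this polyhedron are
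$$w(S)\ge1\ \ (\text{color }S),\qquad w_i\ge\tau\ \ (\text{square at }i),\qquad \tau\le\tfrac12\ \ (\text{tetrahedron}),$$
each present only if its pattern is available. Thus a pattern whose inequality fails at $w$ is unavailable. In particular, by Fact 3.3,
$$w(S)<1\ \Longrightarrow\ [4]\setminus S\text{ spans}.\tag{5}$$

*Case 1: some $w_i\ge1$.* Apply Lemma 3.7 to the other three atoms, with $a_j=w_j$, $t_j=b_j$ and $t=\beta-b_i$. By (5), row 1 gives (i) and row 2 gives (ii).

*Case 2: some $w_i=0$.* Apply the lemma in the same way with $t=\beta$. For (i), use (5) on $S\cup\{i\}$. Under the hypothesis of (ii), every pair avoiding $i$ spans and $w_i<\tau$, so row 7 applies.

*Case 3: $0<w_i<1$ for all $i$.* The constraints that are tight at $w$ have the forms
$$w_i+w_j=1,\qquad w_i=\tau,\qquad w_i=1-\tau,\qquad \tau=\tfrac12,\qquad\tau=1 .$$
Together with $w([4])+\tau=2$, they determine $(w,\tau)$ uniquely. If $\tau=1$, then each single atom spans by (5), and $w$ is a convex combination of vectors from row 1. So assume $\tau\ne1$.

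Form a graph on $[4]$ whose edges are the tight constraints $w_i+w_j=1$. Call a component *pinned* if one of its vertices has a tight constraint $w_i=\tau$ or $w_i=1-\tau$. Call it *free* if it is bipartite and not pinned; a single vertex counts as bipartite. In a pinned component all weights are $\tau$ or $1-\tau$, and in a non-bipartite component all are $\frac12$. In a free component we may raise one side and lower the other by the same amount. This preserves every equation except possibly $w([4])+\tau=2$.

Suppose $\tau\ne\frac12$. We may then also vary $\tau$, moving the pinned components with it. A free component would give two independent directions, and some nonzero combination of them would preserve $w([4])+\tau=2$ as well. So there is no free component.

- If some component is non-bipartite, at least three weights equal $\frac12$. The fourth is $\frac12$ or $\tau$, since $1-\tau$ contradicts $w([4])+\tau=2$. This gives the vector of row 3 or row 4.
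- Otherwise some number $p$ of the weights equal $1-\tau$ and the rest equal $\tau$, so $\tau=(2-p)/(5-2p)$. The values $p=2,3$ give a zero weight. The values $p=0,1,4$ give the vectors of rows 6, 5 and 8.

In each case the spanning conditions of the row hold by (5). For row 8 we have $\tau=\frac23$, so the squares and the tetrahedron are unavailable. Hence the row applies, and $w\cdot b\ge\beta$.

Finally, suppose $\tau=\frac12$. There is at most one free component, and all weights outside it are $\frac12$. As $w([4])=\frac32$, there is exactly one. Its sides have sizes $p>q$ and weights $x$ and $1-x$, where $(p-q)(\frac12-x)=\frac12$. Since $x>0$, we must have $(p,q)=(3,1)$. Up to order,
$$w=(\tfrac34,\tfrac14,\tfrac14,\tfrac14)=\tfrac34(\tfrac23,\tfrac13,\tfrac13,\tfrac13)+\tfrac14(1,0,0,0),$$
and both vectors on the right apply by (5).

Thus $\lambda=s(Q,b)=\beta$. Taking all $N_i=N\to\infty$ gives $\rho(Q)=s(Q)$. The listed values are the sums of the weights in the table. ∎

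## 4 The Color Number and the Number of Atoms

The squares and the tetrahedron each use all four atoms. This determines where the color number stops being tight.

**Theorem 4.1.** *If $Q$ has at most three atoms, then $C(Q)=\rho(Q)=s(Q)$. There is a query with four atoms and no projection for which $C(Q)<\rho(Q)$.*

*Proof.* For the first claim, solve (4) with $b_i=1$ on the atoms of $Q$ and $b_i=0$ on the padding. Only colors can receive positive weight. Clearing denominators in a rational optimum gives a valid coloring of ratio at least $s(Q)$.

For the second claim, take a variable $x_{ij}$ for each ordered pair of distinct $i,j\in[4]$. Place it in atoms $i$ and $j$ and in the head. In atom $i$, let any two of $x_{ij},x_{ik},x_{il}$ determine the third. A color on $x_{ij}$ must also occur on $x_{ik}$ or $x_{il}$. So every color meets at least three atoms, and $C(Q)\le\frac43$.

On the other hand, the square at $i$ is available: label $x_{ij}$ by $U_j$ for each $j\ne i$, and all other variables by $0$. Giving each square weight $\frac15$ in (4) shows that $\rho(Q)\ge\frac85$. Every pair spans, so row 6 gives equality. ∎

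## 5 Complexity Considerations

The program defining $s(Q)$ has exponentially many variables. For four atoms there is no need to solve it.

**Proposition 5.1.** *For queries with at most four atoms, $\rho(Q)$ can be computed in polynomial time.*

*Proof.* By Theorem 3.4 and Fact 3.3, it suffices to test each pattern for availability. Start from $\phi(x)=\bigcap_{i\ge1:\,x\in u_i}U_i$. While some dependency $X\to y$ is violated, replace $\phi(y)$ by $\phi(y)\cap\phi(X)$. Each label shrinks at most three times. Throughout, $\phi$ contains every labeling that maps each $u_i$ into $U_i$. So the pattern is available exactly when the final labeling has $\phi(u_0)=V$. ∎

With one more atom, tightness of the linear program can encode any matroid.

**Theorem 5.2.** *From a loopless matroid $M$ of positive rank one can compute a query $Q_M$, with five atoms and no projection, such that $\rho(Q_M)=s(Q_M)$ if and only if $M$ is almost entropic.*

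*Consequently, for five-atom queries without projection, it is undecidable whether $\rho(Q)=s(Q)$, and undecidable whether $\rho(Q)\ge\theta$ for a given rational $\theta$.*

For example, the Vámos matroid violates the Zhang–Yeung inequality (see [5]), so it gives an explicit five-atom query with $\rho(Q)<s(Q)$.

### 5.1 The Construction

Let $M$ have ground set $[t]$ and rank $r$. Put $n=2(r+t)+1$ and $K=n+t$. We first describe a gadget whose set $G$ of variables is
$$e_1,\dots,e_n,\qquad f_1,\dots,f_{n-1},\qquad y_1,\dots,y_t,\qquad z_1,\dots,z_t,\qquad p,\ p'.$$
Write $E=\{e_1,\dots,e_n\}$ and $Z=\{z_1,\dots,z_t\}$, and let $y_J=\{y_k:k\in J\}$. Let $\Omega=\{e_1,e_3,\dots,e_{2r-1}\}$, and let $g_k$ be another name for $e_{2(r+k)-1}$.

The four *bundles* $A_1,A_2,A_3,A_4$ consist of the odd-numbered $e_i$, the even-numbered $e_i$, the odd-numbered $f_i$ and the even-numbered $f_i$, respectively. The five *blocks* are
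$$B_1=A_1\cup Z\cup\{p,p'\},\qquad B_2=A_2,\qquad B_3=A_3\cup\{p\},$$
$$B_4=A_4\cup\{p'\},\qquad B_5=G\setminus\{p,p'\}.$$
We impose the following dependencies. The first four families lie in $B_5$ and the last lies in $B_1$.

1. Any two of $e_i,e_{i+1},f_i$ determine the third.
2. Any two of $y_k,g_k,z_k$ determine the third.
3. $\Omega\to y_k$ for all $k$, and $y_J\to\Omega$ for every basis $J$.
4. $y_{J\setminus\{k\}}\to y_k$ for every circuit $J$ and every $k\in J$.
5. $pp'\to Z$, $\ Zp\to p'$ and $Zp'\to p$.

In an extremal instance, the path in family 1 gives its interior variables a common entropy. The variable $z_k$ is $y_k$ masked by $g_k$. The shares $p$ and $p'$ make the entropy of $Z$ count toward the input size, which would otherwise require a sixth atom.

The query $Q_M$ consists of five disjoint copies of the gadget. Its $i$th atom is the union, over $c\in[5]$, of block $B_{i+c}$ of copy $c$, with indices modulo 5. All variables are in the head.

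**Lemma 5.3.** *Let $h$ be a polymatroid on $G$ that respects the dependencies, and let $\Delta=3h(G)-\sum_{i=1}^5h(B_i)$. Then $h(G)\ge K\Delta$. If equality holds, then $h(y_J)=\Delta\cdot\mathrm{rank}_M(J)$ for all $J\subseteq[t]$.*

*Proof.* **The path.** For $i\le j$, let $E_{i,j}=\{e_i,\dots,e_j\}$. Let $A_k^{i,j}$ be the part of $A_k$ among $e_i,\dots,e_j,f_i,\dots,f_{j-1}$. Define
$$d_{i,j}=2h(E_{i,j})-\sum_{k=1}^4h(A_k^{i,j}),\qquad d=d_{1,n}.$$
Suppose $i<j$, and let $c=h(e_j|E_{i,j-1})=h(f_{j-1}|E_{i,j-1})$. Shrinking the interval to $[i,j-1]$ removes $e_j$ from one restricted bundle $A$ and $f_{j-1}$ from another, $A'$. Each loses entropy at least $c$, because what remains of it is determined by $E_{i,j-1}$. Hence $d_{i,j-1}\ge d_{i,j}$.

Moreover, $A\cup A'$ has the same closure as $E_{i,j}$, and the other two restricted bundles together have the same closure as $E_{i,j-1}$. Therefore
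$$c\ge d_{i,j}+I(A;A').$$
The same arguments apply at the left end. It follows that $d_{i,j}\ge d$ for every interval. In particular $h(e_i)=d_{i,i}\ge d$, and extending an interval by one variable at either end adds entropy at least $d$.

Put $I_3=I(A_1;A_3)$ and $I_4=I(A_1;A_4)$. Since $n$ is odd, the two ends of the full interval give
$$h(e_1|E_{2,n})\ge d+I_3,\qquad h(e_n|E_{1,n-1})\ge d+I_4.$$
As $h(E_{2,n-1})\ge(n-2)d$, the chain rule yields
$$h(E)\ge nd+I_3+I_4.\tag{6}$$
Each $e_j$ has entropy at least $d$ given any set of its predecessors. Hence $h(\Omega)\ge rd$, and by families 2 and 3,
$$h(Z)\ge h(Z|\Omega)=h(g_1\dots g_t|\Omega)\ge td.\tag{7}$$

**The shares.** The set $E$ determines $B_5$, and $A_1$ determines $Z$. Let
$$\pi=h(p|E)=h(p'|E)=h(pp'|E),$$
so that $h(G)=h(E)+\pi$. Expanding the definition of $\Delta$ gives $\Delta=d-\varepsilon$, where
$$\varepsilon=[h(pp'|A_1)-\pi]+[h(p|A_3)-\pi]+[h(p'|A_4)-\pi]$$
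and each bracket is nonnegative. Submodularity gives $h(pA_1)+h(pA_3)\ge h(p)+h(pA_1A_3)$. Hence
$$h(p)+\pi\le h(p|A_1)+h(p|A_3)+I_3\le 2\pi+\varepsilon+I_3.$$
Similarly $h(p')\le\pi+\varepsilon+I_4$. Since $pp'$ determines $Z$, we also have $h(Z)+\pi\le h(pp')\le h(p)+h(p')$. Thus
$$\pi\ge h(Z)-2\varepsilon-I_3-I_4.\tag{8}$$
Combining (6), (7) and (8),
$$h(G)\ge Kd-2\varepsilon=K\Delta+(K-2)\varepsilon\ge K\Delta.$$

**Equality.** If $h(G)=K\Delta$, then $\varepsilon=0$, so $d=\Delta$, and both (6) and (7) are tight. Tightness of (6) gives $h(E_{2,n-1})=(n-2)d$. This interval can be grown from $g_k$ in $n-3$ extensions, so $h(g_k)\le d$. Tightness of (7) gives $I(Z;\Omega)=0$, and therefore
$$h(y_k)=h(y_k|z_k)\le h(g_k)\le d.$$
For every basis $J$ we have $h(y_J)=h(\Omega)\ge rd$. By subadditivity, $h(y_J)=d|J|$ for every subset $J$ of a basis. The circuit dependencies now give $h(y_J)=d\cdot\mathrm{rank}_M(J)$ for all $J$. ∎

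For the converse we need tables that satisfy the circuit dependencies exactly. We obtain them from type classes, as in [4].

**Lemma 5.4.** *If $M$ is almost entropic, then for every $\delta>0$ there are $q\ge2$ and a table $T\subseteq\mathbb Z_q^t$ that satisfies family 4 and has $|T|\ge q^{r-\delta}$.*

*Proof.* Choose a distribution with rational probabilities whose entropies $H(J)$ are all within $\eta$ of $\mathrm{rank}_M(J)$. For a large multiple $L$ of the common denominator, let $T_0$ consist of all sequences of $L$ outcomes with exactly these frequencies. View $T_0$ as a table with $t$ columns. Its projection onto $J$ has $2^{L(H(J)+o(1))}$ rows.

Consider a dependency $y_{J\setminus\{k\}}\to y_k$. Permutations of the $L$ positions act transitively on $T_0$. So every value of the left side occurs with the same number of values of $y_k$, and this number is at most $2^{L(2\eta+o(1))}$. Number these values, separately for each value of the left side.

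Each row now has one number for each of the $\kappa$ dependencies. Let $T$ be a largest set of rows that share all $\kappa$ numbers. It satisfies the dependencies, and
$$|T|\ge2^{L(r-\eta-2\kappa\eta-o(1))}.$$
Each column takes at most $q=\lceil2^{L(1+\eta)}\rceil$ values. Take $\eta$ small and then $L$ large. ∎

### 5.2 Proof of Theorem 5.2

Let $\theta=5K/(3K-1)$.

*The linear program has value at most $\theta$.* Let $h$ respect $Q_M$, with $h(u_i)\le1$ for all $i\ge1$. Let $h_c$ be $h$ on copy $c$, conditioned on all earlier copies. By the chain rule, submodularity and Lemma 5.3,
$$5\ \ge\ \sum_{i=1}^5h(u_i)\ \ge\ \sum_c\sum_ih_c(B_i)\ \ge\ \Big(3-\frac1K\Big)\sum_ch_c(G)\ =\ \Big(3-\frac1K\Big)h(u_0).\tag{9}$$

*The linear program has value at least $\theta$.* Start from $M$ on the elements $y_k$, and make the variables of $\Omega$ parallel to the elements of a basis. Add the other $e_i$, and new elements $p_1,\dots,p_t$, as coloops. Then add $f_i$, $z_k$ and $p'_k$ freely on the lines spanned by $\{e_i,e_{i+1}\}$, $\{y_k,g_k\}$ and $\{z_k,p_k\}$, respectively. Each new element forms a three-element circuit with its pair.

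Let $p$ stand for the set $\{p_1,\dots,p_t\}$, and likewise for $p'$. The resulting rank function respects all the dependencies. The set $G$ has rank $K$, and the ranks of the five blocks sum to at most
$$(2n-1)+3t+n=3K-1.$$
Summing over the five copies and dividing by $3K-1$ gives a feasible point of value $\theta$. Thus $s(Q_M)=\theta$.

*If $\rho(Q_M)=\theta$, then $M$ is almost entropic.* Take databases for which $\log|Q_M(D)|/\log\mathrm{rmax}(Q_M,D)$ tends to $\theta$. For each, take the entropy function of a uniformly random answer, divided by $\log\mathrm{rmax}(Q_M,D)$. These functions are bounded. A limit point $h$ is almost entropic and feasible, and has $h(u_0)=\theta$.

Every inequality in (9) is then tight. So each $h_c$ gives equality in Lemma 5.3, and some $h_c$ has $\Delta>0$. This $h_c$ is almost entropic, and on the variables $y_k$ it is a positive multiple of $\mathrm{rank}_M$.

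*If $M$ is almost entropic, then $\rho(Q_M)=\theta$.* Take $T$ from Lemma 5.4 and fix a basis $J_0$. Build a table on $G$ as follows. Choose a row $y\in T$ and give $\Omega$ the values $y_{J_0}$. Choose the other $e_i\in\mathbb Z_q$ and $p\in\mathbb Z_q^t$ arbitrarily. Set
$$f_i=e_i+e_{i+1},\qquad z_k=y_k+g_k,\qquad p'=(z_1,\dots,z_t)-p.$$
All dependencies hold; family 3 holds because every basis determines the row of $T$. The table has at least $q^{K-\delta}$ rows. Its projections onto $B_1,\dots,B_5$ have sizes at most
$$q^{|A_1|+t},\qquad q^{|A_2|},\qquad q^{|A_3|+t},\qquad q^{|A_4|+t},\qquad q^n,$$
and the product of these bounds is $q^{3K-1}$.

Take the product of five such tables and project it onto the atoms of $Q_M$. Each relation has at most $q^{3K-1}$ tuples, and there are at least $q^{5(K-\delta)}$ answers. Letting $\delta\to0$ gives $\rho(Q_M)\ge\theta$.

Deleting loops does not affect whether a matroid is almost entropic, and matroids of rank zero are almost entropic. Both undecidability claims therefore follow from Yashfe's theorem. ∎

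## 6 Conclusions

Under arbitrary functional dependencies, the color number is exact for up to three atoms and the entropy linear program is exact for up to four. Both limits are sharp. From five atoms on, no computable rational-valued bound is always exact, so the explicit characterization sought in [11] cannot take that form.

Our reduction concerns exact attainment of the bound. It does not decide whether the exponent of a five-atom query can be computed to any prescribed precision, or whether the opposite comparison $\rho(Q)\le\theta$ is decidable for such queries. It would also be useful to identify classes of larger queries whose worst-case instances are again built from finitely many patterns.
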